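# Worst-Case Rate Gap of the Single-Letter Formula for the Mismatched Distortion-Rate Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Tomala proposed the convexified Lapidoth bound as a characterization of the mismatched distortion-rate function. This formula is achievable but not exact. We measure the rate it needs to match a code of rate $R$, in the worst case over finite memoryless sources and cost functions. With two decoder outputs, we determine this rate exactly for every $R\in(0,1)$. The largest gap is $\log_2(e/2)\approx0.443$ bit. With three or more outputs and a stochastic decoder, the gap is unbounded: for $k\ge3$ source letters and any $R>0$, the worst-case rate lies between $\log_2\lceil k/2\rceil$ and $\log_2k$. The lower bound persists for every finite-letter extension of the formula. With $K\ge3$ outputs and a deterministic decoder, the worst-case rate is $O(K\log K\cdot\sqrt R)$, and it is $\Omega(K\sqrt R)$ as $R\to0$.

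## I. Introduction

In mismatched source coding, introduced by Lapidoth [1], the codebook is designed for one cost function and the encoder searches it with another. Le Treust and Tomala [2] study this problem as a game led by the decoder, whom they allow to randomize. Their main theorem states that the optimal cost is the convexification of Lapidoth's single-letter bound.

The converse part of that theorem is incorrect. In the proof of [2, Lemma 2], the variable $W_t=(M,U^{t-1})$ is made independent of $M$ and $U^{t-1}$, see [2, Eq. (31)], and is afterwards still identified with this pair. The resulting encoding strategy need not be a conditional distribution. A quantitative question remains: if a code achieves some cost at rate $R$, at what rate does the formula achieve it?

The closest earlier examples are the parallel source of [1] and the superposition codes of Kanabar and Scarlett [3], both of which improve on independent codewords. A single-letter converse bound that is tight in several cases appears in [4], and the area is surveyed in [5]. We know of no earlier result that determines how large the improvement can be.

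In this paper, we prove converse bounds in terms of the formula itself, together with examples that match them. For two outputs, the answer is an explicit curve, attained at every rate below one bit. For three outputs, a code of arbitrarily small rate can do what the formula does only by revealing the entire source. This requires a stochastic decoder: for a fixed output alphabet, deterministic decoders improve the rate at most quadratically.

The converse proofs condition on all source symbols but one, which turns a block code into a mixture of one-letter schemes. The examples use rare source letters, placed so that the formula must make sharp decisions while a block code need not.

Several tools are borrowed. We implement prices by the quota argument of Jackson and Sonnenschein [6], and we use the monotonicity of optimal choices from mechanism design [7]. The threshold representation of a binary channel underlies a result of Li and El Gamal [8, Prop. 1]. One example performs syndrome source coding [9] over the integers.

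## II. System Model

An *instance* consists of finite alphabets $\mathcal U,\mathcal V$, a memoryless source $\mathcal P_U$ with full support, and costs $c_{\mathsf e},c_{\mathsf d}:\mathcal U\times\mathcal V\to\mathbb R$. We write $\log$ for the binary logarithm and $h$ for the binary entropy.

**Definition 1.** A decoder of length $n$ and rate $R$ is a map $\tau:\{1,\dots,2^{\lfloor nR\rfloor}\}\to\Delta(\mathcal V^n)$. Given $u^n$, the encoder sends a message that minimizes the expectation of $\sum_tc_{\mathsf e}(u_t,V_t)$, with ties broken against the decoder. The mismatched distortion-rate function $C^\star(R)$ is the infimum over $n$ and $\tau$ of $\mathbb E\big[\frac1n\sum_tc_{\mathsf d}(U_t,V_t)\big]$. Restricting $\tau$ to be deterministic gives $C^\star_{\det}(R)\ge C^\star(R)$.

**Definition 2.** Given $\mathcal Q_{WV}$, consider the couplings of $\mathcal P_U$ and $\mathcal Q_W$ with $I(U;W)\le R$, and draw $V$ from $W$. Let $\mathbb P(\mathcal Q_{WV},R)$ be the set of those that minimize $\mathbb E[c_{\mathsf e}(U,V)]$. The formula of [2] is
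$$
\overline C(R)=\inf\Big\{\sum_i\alpha_iC(R_i):\sum_i\alpha_iR_i\le R\Big\},\qquad C(R)=\inf_{\mathcal Q_{WV}}\ \max_{\mathbb P(\mathcal Q_{WV},R)}\mathbb E[c_{\mathsf d}(U,V)],
$$
where $(\alpha_i)$ is a finite probability vector. Applying the formula to blocks of $\ell$ symbols, with rate and cost measured per symbol, gives $\overline C_\ell$.

The function $\overline C$ is convex and non-increasing. It dominates every convex non-increasing lower bound on $C$. Our results hold both with $|\mathcal W|=|\mathcal U|+3$, as in [2], and with arbitrary finite $\mathcal W$.

**Definition 3.** For a class of instances, the *worst-case rate* is
$$
\Gamma(R)=\inf\{R':\ \overline C(R')\le C^\star(R)\text{ for every instance in the class}\}.
$$
Replacing $C^\star$ by $C^\star_{\det}$ defines $\Gamma_{\det}(R)$.

The theorem of [2] would give $\Gamma(R)\le R$. Let $X$ be uniform on $(0,1)$, let $L=\log\frac X{1-X}$, and define
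$$
\rho(R)=\max\big\{\mathbb E[LZ]:\ Z\in\{0,1\},\ I(X;Z)\le R\big\}.
$$
Lemma 4 computes this function and shows that $\rho(R)\le1.55\sqrt R$.

**Theorem 1 (two outputs).** *Let $|\mathcal V|=2$ and $0<R<1$.*

1. *Every instance satisfies $\overline C(\rho(R))\le C^\star(R)$.*
2. *For every $\varepsilon>0$, there is an instance with $C^\star(0)=0$,*
$$
C^\star_{\det}(R)\le-\rho(R)+\varepsilon,\qquad\text{and}\qquad\overline C(R')\ge-R'-\varepsilon\quad\forall R'\ge0.
$$

*Hence $\Gamma(R)=\Gamma_{\det}(R)=\rho(R)$ for this class. The largest gap is*
$$
\max_R\ \big(\rho(R)-R\big)=\log(e/2),\qquad\text{attained at }R=1-\tfrac12\log e.
$$

By convexity of $\overline C$, the formula therefore secures at rate $R$ at least the fraction $R/\rho(R)$ of the optimal gain $C^\star(0)-C^\star(R)$. This fraction is also the best possible.

**Theorem 2 (three or more outputs).** *Let $k,K\ge3$, $R>0$ and $N=\lceil k/2\rceil$.*

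1. *Every instance satisfies $\overline C(H(U))\le C^\star(R)$.*
2. *For every sufficiently small $p>0$, there is an instance with $|\mathcal U|=k$, $|\mathcal V|=K$, $H(U)\ge\log N$, $C^\star(0)=1$ and $C^\star(R)=0$, such that*
$$
\overline C_\ell(R')>0\quad\forall\ell\ge1,\ \forall R'<H(U), \tag{1}
$$
$$
\overline C(R')\ge1-\frac{R'/(1-p)+1}{\log N}\quad\forall R'\ge0. \tag{2}
$$

*Hence $\log\lceil k/2\rceil\le\Gamma(R)\le\log k$ for the class with these alphabet sizes.*

We call an instance *scalar* if $\mathcal U,\mathcal V\subset\mathbb R$ and $c_{\mathsf e}(u,v)=(u-v)^2/2$.

**Theorem 3 (deterministic decoders).** *Let $|\mathcal V|=K\ge3$.*

1. *Over all instances, $\Gamma_{\det}(R)\le\min\{\log K,\ 16(K-1)\log K\cdot\sqrt R\}$. Over scalar instances, also $\Gamma_{\det}(R)\le(K-1)\rho(R)$.*
2. *Already over scalar instances,*
$$
\liminf_{R\to0}\frac{\Gamma_{\det}(R)}{\sqrt R}\ge\Big\lfloor\frac{K-1}2\Big\rfloor\sqrt{\frac2\pi},\qquad\Gamma_{\det}(1)\ge\log K-\log\log K-O(1).
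$$

For scalar instances, the order at low rates is thus exactly $K\sqrt R$. For general costs, a factor $\log K$ separates our bounds.

All our examples are scalar. They use letters of small probability, with decoder costs inversely proportional to that probability. Rescaling $c_{\mathsf d}$ does not affect rate comparisons.

## III. Converse Proofs

### A. Menus and the auxiliary random variable

A *menu of length $\ell$* is a finite set of items $m$, each with a distribution on $\mathcal V^\ell$ and a price $\lambda(m)\in\mathbb R$. We require that, for every $u^\ell$,
$$
\mathbb E\Big[\sum_tc_{\mathsf e}(u_t,V_t)\,\Big|\,m\Big]+\lambda(m)
$$
has a unique minimizer $g(u^\ell)$. The *entropy* of the menu is $H(g(U^\ell))/\ell$. Its *cost* is the expected decoder cost per symbol when $g(U^\ell)$ is selected.

**Lemma 1.** *A menu with entropy $H$ and cost $D$ gives $C^\star(R)\le D$ for all $R>H$. If its items are deterministic, it gives $C^\star_{\det}(R)\le D$. If $\ell=1$, it also gives $C(H)\le D$.*

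*Proof.* Let $\mathcal Q$ be the law of $g(U^\ell)$. Concatenate $j$ blocks, and take as codebook all sequences of $j$ items whose type is within $\delta$ of $\mathcal Q$ in $\ell_1$ distance. For small $\delta$ and large $j$, this uses rate less than $R$. Spare messages repeat a codeword.

With probability tending to one, the sequence of items selected by $g$ is in the codebook. Any best response then has no larger encoder cost, and its total price exceeds that of this sequence by $O(\delta j)$ at most. Each departure from $g$ increases cost plus price by at least a fixed positive amount. So a best response departs from $g$ in $O(\delta j)$ blocks. Let $j\to\infty$ and then $\delta\to0$.

If $\ell=1$, take $\mathcal Q_W=\mathcal Q$. All couplings have the same expected price. Hence $W=g(U)$ is the unique minimizer of the encoder cost, and it satisfies $I(U;W)=H$. ∎

**Lemma 2.** *Suppose that a decoder of rate $R$ has cost $D$. There are a finite random variable $A$ independent of $U$, and menus of length one with selection functions $g_a:\mathcal U\to\Delta(\mathcal V)$, such that $V\sim g_A(U)$ satisfies*
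$$
I(U;V)\le R,\qquad\mathbb E[c_{\mathsf d}(U,V)]\le D,\qquad\overline C\big(H(g_A(U)|A)\big)\le D.
$$
*If the decoder is deterministic, each $g_a$ takes values in $\mathcal V$.*

*Proof.* Let $M$ be the best response of smallest index. Its cost is at most $D$. It is the unique optimal message once message $m$ is charged the price $\epsilon m$, for small $\epsilon>0$.

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. We identify
$$
U=U_T,\qquad V=V_T,\qquad A=\big(T,(U_s)_{s\ne T}\big).
$$
Given $A=a$, the messages form a menu of length one. Item $m$ carries the $T$-th marginal of $\tau(\cdot|m)$. Its price is $\epsilon m$ plus the expected encoder cost on the other coordinates. Among items with the same distribution, keep only a cheapest one.

Since the source is memoryless, $I(U;V)\le\frac1n\sum_tI(U_t;M)\le R$. The last claim follows by averaging Lemma 1 over $a$. ∎

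Since $H(g_A(U)|A)\le H(U)$, this proves Theorem 2.1.

We will also use the following monotonicity. If $g_a(u)=v\ne v'=g_a(u')$, adding the two optimality conditions gives
$$
c_{\mathsf e}(u,v)-c_{\mathsf e}(u',v)<c_{\mathsf e}(u,v')-c_{\mathsf e}(u',v'). \tag{3}
$$
This holds for distributions $v,v'$ as well, with $c_{\mathsf e}$ extended linearly.

### B. Proof of Theorem 1.1

**Lemma 3.** *Let $s:\mathcal U\to\mathbb R$, and let $A$ be independent of $U$. Suppose that, given $A$, the variable $Z\in\{0,1\}$ is a non-decreasing function of $s(U)$. Then $H(Z|A)\le\rho(I(U;Z))$.*

*Proof.* Generate $s(U)$ as a non-decreasing function of $X$, with $X$ independent of $A$. Then $Z=\mathbb 1\{X>x_A\}$ almost surely, for some $x_A\in[0,1]$. Since $h'(x)=\log\frac{1-x}x$,
$$
h(x)=\mathbb E\big[L\,\mathbb 1\{X>x\}\big]\qquad\forall x\in[0,1]. \tag{4}
$$
Therefore $H(Z|A)=\mathbb E[LZ]$. Finally, $I(X;Z)=I(s(U);Z)\le I(U;Z)$. ∎

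Let $\mathcal V=\{0,1\}$ and $s(u)=c_{\mathsf e}(u,0)-c_{\mathsf e}(u,1)$. Apply Lemma 2 to a decoder of rate $R$ and cost $D$, and view $g_a(u)$ as the probability of output $1$. By (3), $g_a(u)$ is a non-decreasing function of $s(u)$.

Realize $V$ as $\mathbb 1\{\Theta<g_A(U)\}$, with $\Theta$ uniform on $(0,1)$ and independent. Given $(A,\Theta)$, the output follows one of finitely many threshold rules in $s(U)$. Each rule is implemented by a menu that offers the two outputs at suitable prices. Lemma 1 gives
$$
\overline C\big(H(V|A,\Theta)\big)\le D,
$$
and Lemma 3 gives $H(V|A,\Theta)\le\rho(R)$. This concludes the proof of Theorem 1.1.

**Lemma 4.** *The function $\rho$ is concave and non-decreasing. For $\beta>0$, let $f_\beta=X^\beta/(X^\beta+(1-X)^\beta)$. Then*
$$
\rho\big(1-\mathbb E[h(f_\beta)]\big)=\mathbb E[Lf_\beta].
$$
*The maximum of $\rho(R)-R$ is $\log(e/2)$, attained at $R=1-\frac12\log e$. Moreover, $\rho(R)\le\pi\sqrt{R/(6\ln2)}$.*

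*Proof.* Concavity follows from the convexity of mutual information in the channel. With $q=\Pr(Z=1)$, the Gibbs variational inequality gives
$$
\beta\,\mathbb E[LZ]-I(X;Z)\le\mathbb E\log\big(1-q+q2^{\beta L}\big).
$$
The right side is concave in $q$. It is invariant under $q\mapsto1-q$, because $L$ is symmetric. It is thus maximal at $q=1/2$, where $\Pr(Z=1|X)=f_\beta$ gives equality. This proves the parametric formula.

For $\beta=1$, the maximum equals $\mathbb E\log\frac1{2(1-X)}=\log e-1$, and $\mathbb E[h(X)]=\frac12\log e$.

Finally, Pinsker's inequality bounds the variance of $\Pr(Z=1|X)$ by $R\ln2/2$. Since $\mathbb E[L]=0$ and $\|L\|_2=\pi/(\sqrt3\ln2)$, the Cauchy–Schwarz inequality gives the last claim. ∎

### C. Proof of Theorem 3.1

By Lemma 2, it suffices to bound $H(V|A)$ for $V=g_A(U)$. It is at most $\log K$.

In a scalar instance, (3) makes each $g_a$ non-decreasing. The output is determined by $K-1$ indicators $\mathbb 1\{V>v\}$, so Lemma 3 gives $H(V|A)\le(K-1)\rho(R)$. The general case is the next lemma.

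**Lemma 5.** *For a deterministic decoder of rate $R$, we have $H(V|A)\le16(K-1)\log K\cdot\sqrt R$.*

*Proof.* Let $\theta(u)$ be the total variation distance between $\mathcal P_{V|U=u}$ and $\mathcal P_V$. Pinsker's inequality gives $\|\theta(U)\|_2\le\sqrt{R\ln2/2}$.

Fix $u,u'$, and rank the outputs from $0$ to $K-1$ by increasing $c_{\mathsf e}(u,\cdot)-c_{\mathsf e}(u',\cdot)$. By (3), the rank of $g_a(u')$ exceeds that of $g_a(u)$ whenever these outputs differ. Taking the expected difference of ranks gives
$$
\Pr\big(g_A(u)\ne g_A(u')\big)\le(K-1)\big(\theta(u)+\theta(u')\big).
$$

Let $v_a$ be a most likely value of $g_a(U)$, and set
$$
x_a=\Pr(g_a(U)\ne v_a),\qquad d(u)=\Pr(g_A(u)\ne v_A).
$$
Given $A=a$, each output other than $v_a$ has probability at most $1/2$. Hence $d(u)\le2\Pr(g_A(u)\ne g_A(U))$, and
$$
\|d(U)\|_2\le4(K-1)\sqrt{R\ln2/2}. \tag{5}
$$

Next, define
$$
r(u)=\min_{v\ne v'}\Pr\big(c_{\mathsf e}(U,v)-c_{\mathsf e}(U,v')\le c_{\mathsf e}(u,v)-c_{\mathsf e}(u,v')\big).
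$$
A union bound gives $\Pr(r(U)\le z)\le K^2z$. So $\ln(1/r(U))$ is stochastically dominated by $2\ln K$ plus a standard exponential variable, and
$$
\big\|\log\big(eK/r(U)\big)\big\|_2\le3\log K+(1+\sqrt2)\log e\le6.5\log K. \tag{6}
$$

Suppose that $g_a(u)=v\ne v_a$. Every letter in the event that defines $r(u)$ for the pair $(v,v_a)$ strictly prefers $v$ to $v_a$ in menu $a$. Thus $r(u)\le x_a$. It follows that
$$
H(V|A=a)\le x_a\log\frac{eK}{x_a}\le\mathbb E\Big[\mathbb 1\{g_a(U)\ne v_a\}\log\frac{eK}{r(U)}\Big].
$$
Averaging over $a$ gives $H(V|A)\le\mathbb E[d(U)\log(eK/r(U))]$. The Cauchy–Schwarz inequality, (5) and (6) conclude the proof. ∎

## IV. Tightness Proofs

In a scalar instance, the term $u^2/2$ of the encoder cost is irrelevant. The term $v^2/2$ has a fixed expectation in Definition 2, and it can be absorbed into the prices of a menu. We therefore compute with $c_{\mathsf e}(u,v)=-uv$.

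### A. Best responses in the formula

For a scalar instance or its $\ell$-letter extension, write $\mu_w=\mathbb E[V|W=w]$. A *Gibbs kernel* has the form
$$
P(w|u)=b_w\,e^{\beta\langle u,\mu_w\rangle-\Lambda(u)},\qquad\Lambda(u)=\ln\sum_wb_we^{\beta\langle u,\mu_w\rangle},
$$
with $b_w>0$ and $\beta\ge0$. It is defined for all real $u$, and it is log-concave in $u$ because $\Lambda$ is convex.

**Lemma 6.** *$C(R')$ is at least the infimum of $\mathbb E[c_{\mathsf d}(U,V)]$ over all $\mathcal Q_{V|W}$ and all Gibbs kernels with $I(U;W)\le R'$.*

*Proof.* Fix $\mathcal Q_{WV}$, with $\mathcal Q_W$ of full support. Let $P_\beta$ minimize $I(U;W)\ln2+\beta\,\mathbb E[c_{\mathsf e}]$ over the couplings. By strict convexity it is unique, hence continuous in $\beta$. Its entries are positive, since $x\ln x$ has infinite slope at zero. The Lagrange conditions then give the Gibbs form.

If $R'=0$, the product coupling $P_0$ belongs to $\mathbb P(\mathcal Q_{WV},R')$. If some $P_\beta$ with $\beta>0$ has information $R'$, it belongs to this set. Otherwise, every $P_\beta$ has information below $R'$. A limit point as $\beta\to\infty$ then minimizes $\mathbb E[c_{\mathsf e}]$ over all couplings, so it belongs to the set. ∎

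### B. Proof of Theorem 1.2

*1) The instance.* Fix $\varepsilon>0$. Let $Y$ be the integer nearest to $L/\Delta$, clipped to $[-J,J]$, and let $\xi=\max_j\Pr(Y=j)$. Take $\Delta$ small and $J\Delta$ large, so that
$$
\mathbb E|L-\Delta Y|\le\varepsilon,\qquad\max_j\mathbb E\big[|L|\mathbb 1\{Y=j\}\big]\le\varepsilon,\qquad\xi\le\tfrac14,\qquad h(2\xi)\le\varepsilon.
$$
Set $a_j=\Pr(Y<j)$. By (4),
$$
h(a_j)=\mathbb E\big[L\,\mathbb 1\{Y\ge j\}\big]\qquad\forall j\in\mathbb Z\cup\{\pm\infty\}. \tag{7}
$$
Let $\delta=\varepsilon/(2J+1)$, and choose $\eta\in(0,\frac12)$ with $e^{-\delta^2/(2\eta)}\le\xi$.

The source equals $Y$ with probability $1-p$, where $p\le\varepsilon$. Otherwise, it is uniform on the points $j\pm\eta$ with $|j|\le J$. The outputs are $0$ and $1$, and
$$
c_{\mathsf d}(j,v)=0,\qquad c_{\mathsf d}(j\pm\eta,v)=\mp\frac{h(a_j)\,v}{\mathcal P_U(j\pm\eta)}.
$$
Writing $F(u)=\Pr(V=1|U=u)$, we get
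$$
\mathbb E[c_{\mathsf d}(U,V)]=-\sum_{|j|\le J}h(a_j)\big(F(j+\eta)-F(j-\eta)\big). \tag{8}
$$
In particular, $C^\star(0)=0$.

*2) A block code.* By continuity of $\rho$, there is a binary $Z$ with $I(Y;Z)<R$ and $\Delta\mathbb E[YZ]\ge\rho(R)-2\varepsilon$. Apply Shannon's source coding theorem [10] to $Y$, with distortion $-\Delta yv$. It gives a codebook $\mathcal C\subset\{0,1\}^\ell$ with $|\mathcal C|<2^{\ell R}$ and
$$
\frac\Delta\ell\,\mathbb E\max_{v\in\mathcal C}\langle Y^\ell,v\rangle\ge\rho(R)-3\varepsilon. \tag{9}
$$
Give the codewords generic prices in $(0,\eta)$. This defines a menu of entropy less than $R$. On integer inputs, the selected codeword attains the maximum in (9).

Fix a coordinate $t$, and let the other inputs be independent copies of $Y$. The output $V_t$ is $1$ if $u_t>\kappa_t$ and $0$ if $u_t<\kappa_t$, where
$$
\kappa_t=\max_{v\in\mathcal C:\,v_t=0}\Big(\sum_{s\ne t}Y_sv_s-\lambda(v)\Big)-\max_{v\in\mathcal C:\,v_t=1}\Big(\sum_{s\ne t}Y_sv_s-\lambda(v)\Big).
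$$
The sums are integers. So either $\kappa_t$ is infinite, and we set $\nu_t=\kappa_t$, or $|\kappa_t-\nu_t|<\eta$ for an integer $\nu_t$. By (8), the cost of the menu tends to $-\frac1\ell\sum_t\mathbb E[h(a_{\nu_t})]$ as $p\to0$.

Now give coordinate $t$ the input $Y_t$, obtained from an independent copy $L_t$ of $L$. Then $V_t=\mathbb 1\{Y_t\ge\nu_t\}$ unless $Y_t=\nu_t$. Since $\nu_t$ is independent of $L_t$, (7) gives
$$
\mathbb E[h(a_{\nu_t})]\ge\mathbb E[L_tV_t]-\varepsilon\ge\Delta\,\mathbb E[Y_tV_t]-2\varepsilon.
$$
By (9) and Lemma 1, $C^\star_{\det}(R)\le-\rho(R)+6\varepsilon$ for small $p$.

*3) The formula.* Take a Gibbs kernel with $I(U;W)\le R'$, and extend $F(u)=\sum_wP(w|u)\mu_w$ to real $u$. Since $\mu_w\in[0,1]$,
$$
\Lambda'=\beta F,\qquad0\le F'(u)=\beta\operatorname{Var}(\mu_W|u)\le\beta/4.
$$
The increments $\delta_j=F(j+\eta)-F(j-\eta)$ are nonnegative and sum to at most one. Those smaller than $\delta$ contribute at most $\varepsilon$ to the sum in (8).

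Suppose that $\delta_j\ge\delta$. Then $\beta\ge2\delta/\eta$. Let $z$ be the midpoint of $F(j-\eta)$ and $F(j+\eta)$. For $y\le j-1$, Chernoff's bound gives
$$
\Pr(\mu_W\ge z\,|\,y)\le e^{\Lambda(y+1/2)-\Lambda(y)-\beta z/2}\le e^{\frac\beta2(F(j-\eta)-z)}\le e^{-\delta^2/(2\eta)}\le\xi.
$$
Symmetrically, $\Pr(\mu_W\le z\,|\,y)\le\xi$ for $y\ge j+1$.

When the input is $Y$, the variable $W$ thus determines $\mathbb 1\{Y\ge j\}$ with error probability at most $2\xi$. Fano's inequality gives $I(Y;W)\ge h(a_j)-\varepsilon$. Conditioning on whether $U$ is an integer gives $I(U;W)\ge(1-p)I(Y;W)$. Hence $h(a_j)\le R'+2\varepsilon$.

The cost (8) is therefore at least $-R'-3\varepsilon$. This affine bound passes to $\overline C$ by Lemma 6. Rescaling $\varepsilon$ concludes the proof of Theorem 1.

### C. The parity instance

Let $\mathcal U=\{0,\dots,k-1\}$ with $k\ge3$, and let $\mathcal V\subset\mathbb Z$ be finite. The source is uniform on the $N=\lceil k/2\rceil$ even letters with probability $1-p$. Otherwise, it is uniform on the odd letters. Taking $p\le1/N$ ensures $H(U)\ge\log N$.

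The decoder pays $1/(1-p)$ for a parity error on an even letter, and $1/p$ for one on an odd letter. Thus
$$
\mathbb E[c_{\mathsf d}(U,V)]=\Pr(V\text{ odd}\,|\,U\text{ even})+\Pr(V\text{ even}\,|\,U\text{ odd}),
$$
and $C^\star(0)=1$.

**Lemma 7.** *The parity instance satisfies (1) and (2). If $k=3$, it also satisfies $\overline C(R')\ge1-R'/(1-p)$.*

*Proof.* Take a Gibbs kernel with $I(U;W)\le R'$ and cost $D$. Let $Y$ be uniform on the even letters, so that $I(Y;W)\le R'/(1-p)$. For any $\mathcal Q_{V|W}$,
$$
D\ge\sum_w\min\{P(w|\text{even}),P(w|\text{odd})\}. \tag{10}
$$

The function $f=P(w|\cdot)$ is log-concave, hence unimodal. Therefore
$$
P(w|\text{odd})\ge\frac1N\sum_{j=0}^{N-2}\min\{f(2j),f(2j+2)\}=P(w|\text{even})-\frac1N\max_{u\text{ even}}f(u).
$$
By (10), $1-D$ is at most the optimal probability of guessing $Y$ from $W$. Fano's inequality bounds this probability by $(I(Y;W)+1)/\log N$. With Lemma 6, this proves (2).

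If $k=3$, both terms of the minimum in (10) are at least $\sqrt{P(w|0)P(w|2)}$. Using $h(x)\le2\sqrt{x(1-x)}$, we obtain
$$
D\ge\sum_w\sqrt{P(w|0)P(w|2)}\ge H(Y|W)\ge1-R'/(1-p).
$$

For (1), take a Gibbs kernel on $\mathcal U^\ell$ with cost $D$ per symbol. Let $p_0$ be the smallest probability of a source block. For distinct blocks $u,u'$, set
$$
u''=u+\frac{u'-u}{\gcd(u'-u)},
$$
where $\gcd$ is the greatest common divisor of the entries. This block lies on the segment $[u,u']$, and its parity vector differs from that of $u$. No output has the correct parities for both $u$ and $u''$, and each parity error costs at least $1$. By log-concavity,
$$
\ell D\ge p_0\sum_w\min\{P(w|u),P(w|u'')\}\ge p_0\sum_w\min\{P(w|u),P(w|u')\}.
$$
The maximum-likelihood estimate of $U^\ell$ from $W$ thus errs with probability at most $k^\ell\ell D/p_0$. Fano's inequality gives $H(U^\ell|W)\le\ell c\sqrt D$, for a constant $c$ that depends only on $\ell$ and the instance.

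At rate $R'$ per symbol, we get $D\ge\max\{H(U)-R',0\}^2/c^2$. This bound is convex and non-increasing in $R'$, so it passes to $\overline C_\ell$. ∎

### D. Proof of Theorem 2.2

Take the parity instance with $\{-1,0,1\}\subset\mathcal V$ and $|\mathcal V|=K$. By Lemma 7, it remains to show that $C^\star(R)=0$.

We use the following result of Gallager [11, Sec. 2.2]. For every even $b\ge4$, there is $\delta_b>0$ such that, for infinitely many $\ell$, some $0/1$ matrix $B$ has $\ell$ columns, $3\ell/b$ rows, $b$ ones per row, and no nonzero vector of weight below $\delta_b\ell$ in its kernel modulo $2$. Choose $b$ with $\frac3b\log(bk)<R$, and let $p<\delta_b/2$.

The items of the menu are the integer vectors $m=Bu$, with $u\in\mathcal U^\ell$. Given $m$, let $\hat z$ be a binary vector of least weight with $B\hat z\equiv m\pmod 2$. Let $x=\eta B^{\mathsf T}m$, with $\eta>0$ so small that all entries lie in $[0,1]$ for every item. The outputs are drawn as follows:

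- If $\hat z_t=0$, output $1$ with probability $x_t$, and $0$ otherwise.
- If $\hat z_t=1$, output $\pm1$ with probabilities $(1\pm x_t)/2$.

In both cases, $\mathbb E[V_t|m]=x_t$. With the price $\eta\|m\|^2/2$, the encoder minimizes
$$
-\eta\langle m,Bu\rangle+\frac\eta2\|m\|^2=\frac\eta2\|m-Bu\|^2-\frac\eta2\|Bu\|^2.
$$
Its unique choice is $m=Bu$. The entropy of the menu is at most $\frac3b\log(bk)<R$.

As $\ell\to\infty$, the source has fewer than $\delta_b\ell/2$ odd entries with probability tending to one. In that event, $\hat z$ is its parity vector. Letting $\eta\to0$ for each $\ell$, and then $\ell\to\infty$, makes the cost tend to zero. Since $c_{\mathsf d}\ge0$, Lemma 1 gives $C^\star(R)=0$. This concludes the proof of Theorem 2.

### E. Proof of Theorem 3.2

Take the parity instance with $\mathcal V=\{0,\dots,K-1\}$. Both menus below have constant words $(m,\dots,m)$ as items. We write $S=\sum_{t=1}^\ell U_t$.

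*1) Low rates.* Let $k=3$, let $J=\lfloor(K-1)/2\rfloor$, and let $\ell$ be even. Offer $m\in\{0,\dots,2J\}$ at price $m^2/2+\ell m$. The encoder selects $S-\ell$, clipped to $[0,2J]$.

Let $p\to0$. Given that $U_t$ is even, the output is even with probability tending to one. Given $U_t=1$, the variable $S-\ell$ tends in law to a sum of $\ell-1$ independent uniform signs. The output is odd when this sum lies in $\{1,3,\dots,2J-1\}$. The cost therefore tends to $1-q_\ell$, where
$$
q_\ell\sim J\sqrt{2/(\pi\ell)}\qquad(\ell\to\infty).
$$
The limiting entropy of the selected item tends to one bit as $\ell\to\infty$. So for $R\to0$, we can choose $\ell\sim1/R$ such that the menu has entropy less than $R$ for small $p$. Lemmas 1 and 7 give $\Gamma_{\det}(R)\ge q_\ell$, which is the first claim.

*2) Rate one.* For large $K$, let $\ell=\lceil\log K\rceil+1$ and $k=\lfloor(K-1)/\ell\rfloor+1$, so that $S\in\mathcal V$. Offer every $m\in\mathcal V$ at price $m^2/2$. The encoder selects $m=S$.

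The menu has entropy at most $(\log K)/\ell<1$, and its cost tends to zero as $p\to0$. By (2), for each $R'<\log N-1$, the value $\overline C(R')$ stays bounded away from zero as $p\to0$. Hence
$$
\Gamma_{\det}(1)\ge\log N-1=\log K-\log\log K-O(1).
$$
This concludes the proof of Theorem 3.
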